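\documentclass[twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\braket}[2]{\langle #1\vert #2\rangle}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\linop}[1]{\mathcal{L}(#1)}
\newcommand{\ot}{\otimes}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
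\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Bound entanglement activates\\ zero-error quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob share a mixed state and wish to use it for one-way
communication with no possibility of error. We determine which
finite-dimensional states can help. Every state has an associated
non-commutative graph. If this graph contains a pure state, no number of
copies helps with any source or channel. Otherwise there is a quantum
source whose cost rate over a perfect classical channel is brought down
from infinity to a finite value.

We show that the second class contains a state with positive partial
transpose, from which no entanglement can be distilled. For every $n$ we
construct a quantum channel that cannot carry one qubit perfectly, however
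often it is used, and whose zero-error classical capacity is at most
$\log 37$. With one copy of our fixed bound entangled state, one use of
the channel transmits an $n$-dimensional quantum system perfectly. The
unbounded gain in classical capacity persists for channels that only
measure their input. It also follows that zero-error quantum capacity can
be superactivated by a channel with positive partial transpose.
\end{abstract}

\section{Introduction}

This paper asks what kind of entanglement is needed for zero-error
communication. For pure states the subject is well developed. A shared
pure state can raise the zero-error capacity of a classical
channel~\cite{clmw,lmmor}, and can open a quantum channel that has no
zero-error capacity at all~\cite{duan}. Stahlke~\cite{stahlke} treated the
shared state as part of the source in a source-channel coding problem, and
used this to show that a maximally entangled state is not always the right
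one to share. We go to the other end of the scale and ask how noisy the
shared state may be.

There is reason to expect that little noise can be tolerated. A protocol
that never fails on a mixed state must work for every vector in its
support, so a single product vector there makes the state worthless. The
extreme test is a bound entangled state, and in particular an entangled
state with positive partial transpose (PPT). Such a state cannot be turned
into even an approximate Bell pair, given any number of copies and any
amount of classical communication~\cite{hhh98}.

Our main result, Theorem~\ref{thm:main}, is that bound entanglement
nevertheless makes perfect quantum communication possible. We give one PPT
state $\rho_\star$ on $\CC^{114}\ot\CC^{4096}$ and a sequence of quantum
channels $\cN_n$. Alone, $\cN_n$ cannot send a qubit without error at any
block length, and its zero-error classical capacity is at most $\log 37$.
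With one copy of $\rho_\star$, one use of $\cN_n$ sends an $n$-dimensional
quantum system without error. So a fixed undistillable state takes a
zero-error quantum capacity from zero to any desired value, and multiplies
a zero-error classical capacity by any desired factor.

We also classify all finite-dimensional bipartite states
(Theorem~\ref{thm:dichotomy}). A linear algebraic condition on one copy
decides whether a state is useless for every zero-error source-channel
coding problem. Every state that is not useless changes some cost rate
from infinite to finite.

The scope of these results should be kept in mind. Communication goes only
from Alice to Bob, and the impossibility statements concern error exactly
zero. The channels $\cN_n$ have quantum inputs. Their unassisted
zero-error classical capacity is bounded but is not zero.

Section~\ref{sec:review} collects what we need about non-commutative
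graphs. Section~\ref{sec:mixed} proves the classification.
Section~\ref{sec:state} constructs $\rho_\star$.
Section~\ref{sec:block} constructs the channels and bounds their
capacities under block coding. Open questions are given in
Section~\ref{sec:conclusion}.

\subsection{Relation to prior work}

Non-commutative graphs come from~\cite{dsw}. Their homomorphisms, and
their use for quantum sources, come from~\cite{stahlke}.
Duan~\cite{duan} found channels with no zero-error capacity that carry
many qubits once a Bell pair is shared. Stahlke~\cite[Theorem 34]{stahlke}
adapted these to a non-maximally entangled pure state, and the channel in
part~3 of our Theorem~\ref{thm:dichotomy} is the same device applied to a
mixed state. More recently, non-maximally entangled pure states were shown
to allow~\cite{renner}, and sometimes to be required for~\cite{lalonde},
perfect play in nonlocal games. Man\v{c}inska~\cite{mancinska} showed that
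they can be required for one-shot zero-error coding over a classical
channel. The resources in all of these examples are distillable.

Bound entanglement is known to be useful for other purposes. It helps in
teleportation and state conversion when the parties may declare
failure~\cite{hhh99,ishizaka,masanes}, and in communication when a small
error is allowed~\cite{smithyard,bwy}. It can violate a Bell
inequality~\cite{vb}. An exact, deterministic activation is known for
states of more than two parties~\cite{sst}. Superactivation of zero-error
capacities was found in~\cite{duan,cch,cs}, with no PPT requirement on
either channel. We know of no earlier example in which a bipartite PPT
state increases an asymptotic zero-error capacity.

Three further ingredients are borrowed. We use the magic square of Mermin
and Peres~\cite{mermin,peres}, whose eigenvectors were brought into
zero-error coding in~\cite{clmw}. Our channel measures one part of its
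input and scrambles the other part according to the outcome, as do the
retrocorrectable channels of~\cite{bdss}. The induction in
Lemma~\ref{thm:tensor} is modeled on the proof that tensor products of
unextendible product bases are unextendible~\cite{upb}.

\section{Non-commutative graphs and source-channel coding}
\label{sec:review}

All Hilbert spaces are finite dimensional and logarithms are to base 2.
Norms and orthogonal complements of operators refer to the
Hilbert--Schmidt inner product. The \emph{Weyl operators} on $\CC^n$ are
the $n^2$ products of powers of the clock and shift matrices. They are
unitary, they form an orthogonal basis of $\linop{\CC^n}$, and they
permute the standard basis up to phases.

A \emph{non-commutative graph} is a subspace $S\subseteq\linop{X}$ with
$S=S^\dag$. For trace-free graphs $S$ and $T$ we write $S\to T$ if some
channel has Kraus operators $\{E_i\}$ with $E_iSE_j^\dag\subseteq T$ for
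all $i,j$. This relation is transitive. We denote by $K_n$ the $n\times n$
matrices with zero diagonal and by $Q_n$ those with zero trace. The
largest $n$ with $K_n\to T$ is $\omega(T)$, and the largest $n$ with
$Q_n\to T$ is $\omega_q(T)$.

A channel $\cN$ with Kraus operators $\{N_i\}$ has
\emph{distinguishability graph}
$T=(\linspan\{N_i^\dag N_j\})^\perp$. For $m$ parallel uses the graph is
$T^{*m}=((T^\perp)^{\ot m})^\perp$. The zero-error classical and quantum
capacities are
\begin{align*}
C_0(\cN)&=\sup_m \frac1m\log\omega(T^{*m}),\\
C_{0,q}(\cN)&=\sup_m \frac1m\log\omega_q(T^{*m}).
\end{align*}

A \emph{source} is an isometry $J:\CC^r\to X\ot Y\ot Z$, where Alice
receives $X$, Bob receives $Y$, and $Z$ is discarded. For a
\emph{discrete} source the input to $J$ is a standard basis vector, which
Bob must identify after hearing from Alice. Its \emph{characteristic
graph} is
\begin{align}
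\label{eq:char}
S=\Tr_{YZ}\{\linop{Z}\,JK_rJ^\dag\},
\end{align}
with a linear span understood. For a \emph{coherent} source the input is
an arbitrary state, which Bob must recover, and $K_r$ is replaced by
$Q_r$. Thus sending an $n$-dimensional quantum system is a source with
graph $Q_n$. The \emph{cost rate} is the infimum of $m'/m$ over all
zero-error codes that send $m$ instances of the source in $m'$ channel
uses. It is infinite if there is no such code.

We will use the following known facts.

\begin{proposition}
\label{thm:facts}
\hfill
\begin{enumerate}
\item A source with graph $S$ can be sent with zero error through one use
of a channel with graph $T$ if and only if
$S\to T$~\cite[Theorems 14 and 16]{stahlke}.
\item Each trace-free non-commutative graph is the distinguishability
graph of some channel~\cite[Lemma 2]{duan}, and the characteristic graph
of some discrete source with $r=2$~\cite[Theorem 17]{stahlke}.
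\item $\omega(T)$ is the largest number of nonzero vectors $\ket{x_k}$
with $\ket{x_k}\bra{x_l}\in T$ for all $k\ne l$. Also,
$\omega_q(T)\ge2$ if and only if there are orthonormal
$\ket{x},\ket{y}$ with
\begin{align}
\label{eq:kl}
\ket{x}\bra{y}\in T,\qquad \proj{x}-\proj{y}\in T.
\end{align}
See~\cite{kl} and~\cite[Theorem 13]{stahlke}.
\end{enumerate}
\end{proposition}

\section{Mixed states as a resource}
\label{sec:mixed}

Suppose that Alice and Bob also hold a state $\rho$ on $A\ot B$. We can
make it part of the source by tensoring $J$ with a purification of $\rho$
and discarding the purifying system. In~\eqref{eq:char} this replaces $S$
by $S\ot R(\rho)$, where $R(\rho)$ is defined as follows.

\begin{definition}
The \emph{loop graph} of a state $\rho$ on $A\ot B$ is
\begin{align*}
R(\rho)=\linspan\{\Tr_B\ket{\psi}\bra{\psi'}:
\ket{\psi},\ket{\psi'}\in\supp\rho\}.
\end{align*}
A \emph{pure loop} is a rank one projector in $R(\rho)$. We call $\rho$
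\emph{inert} if it has a pure loop and \emph{active} otherwise.
\end{definition}

In the terminology of~\cite{stahlke}, $R(\rho)$ is the space of
generalized loops of a source that always emits $\rho$. With $k$ copies of
$\rho$, coding is possible if and only if
$S\ot R(\rho)^{\ot k}\to T$. Here are some examples.

\begin{itemize}
\item A state with a product vector in its support is inert. This covers
all separable states and all states of full rank.
\item The loop graph of a pure state is spanned by Alice's reduced state.
So every entangled pure state is active.
\item Take two pure states with reduced states
$\operatorname{diag}(1/2,1/2)$ and $\operatorname{diag}(1/3,2/3)$ on
Alice's side, and with orthogonal supports on Bob's side. Every nonzero
vector in the support of their mixture is entangled. But the loop graph
contains all diagonal matrices, so the mixture is inert.
\end{itemize}

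\begin{theorem}
\label{thm:dichotomy}
Let $\rho$ be a bipartite state with loop graph $R$.
\begin{enumerate}
\item If $\rho$ is inert, then $S\ot R^{\ot k}\to T$ implies $S\to T$, for
all trace-free graphs $S,T$ and all $k$. So $\rho$ changes no zero-error
capacity or cost rate.
\item If $\rho$ is active, there is a discrete source with $r=3$ whose
cost rate over a perfect classical channel is infinite, but which can be
sent using one copy of $\rho$ and a finite classical message per instance.
\item If $\rho$ is active, there is a constant $c$ such that for each
$n\ge2$ some channel has $\omega_q(T)=1$ and $\omega(T)\le c$, but sends
an $n$-dimensional quantum system in one use with one copy of $\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) If $\proj{y}\in R$, the isometry $I\ot\ket{y}^{\ot k}$ gives
$S\to S\ot R^{\ot k}$. Now use transitivity. Block codes are included,
since a block of sources is a source and a block of channels is a channel.

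For the rest of the proof let $\rho$ be active and put $d=\dim A$. Let
$\delta$ be the least distance from a rank one projector to $R$. By
compactness, $0<\delta\le1$.

(2) Choose a prime $q>d^2/\delta^2$. The space $\CC^q$ has $q+1$ mutually
unbiased bases~\cite{wf}. Take $d^2$ of them, $\{\ket{f_{kj}}\}_{j=1}^q$
for $k=1,\dots,d^2$. Let $W_1,\dots,W_{d^2}$ be the Weyl operators on a
copy $A'$ of $A$, and set
\begin{align*}
D_k=\linspan_j\{\proj{f_{kj}}\},\qquad R_k=W_kR^{\mathsf T}W_k^\dag .
\end{align*}
Define a graph on $X=\CC^q\ot A'$ by
\begin{align*}
S=\Big(\sum_k D_k\ot R_k\Big)^\perp .
\end{align*}
Alice's reduced state $\rho_A$ lies in $R$, and
$\sum_kW_k\rho_A^{\mathsf T}W_k^\dag=dI$. Hence $I\in S^\perp$ and $S$ is
trace-free.

Let $\ket{\Phi}=\sum_i\ket{i}_{A'}\ket{i}_A$. The vectors
\begin{align*}
\ket{g_{kj}}=d^{-1/2}\ket{f_{kj}}\ot(W_k\ot I)\ket{\Phi}
\end{align*}
form an orthonormal basis of $X\ot A$. For $F\in S$ and $M\in R$,
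\begin{multline*}
\bra{g_{kj}}F\ot M\ket{g_{kj}}\\
=\frac1d\Tr\{F(\proj{f_{kj}}\ot W_kM^{\mathsf T}W_k^\dag)\}=0 .
\end{multline*}
So $S\ot R$ has zero diagonal in this basis, and $S\ot R\to K_{qd^2}$.

Next we show that $S^\perp$ contains no rank one projector. Let $\Delta_k$
be the orthogonal projection of $\linop{X}$ onto $D_k\ot\linop{A'}$, and
let $\Delta_0$ be the one onto $I\ot\linop{A'}$. Unbiasedness says that
$\Delta_k\Delta_l=\Delta_0$ for $k\ne l$. Therefore $\Delta_0$ and the
differences $\Delta_k-\Delta_0$, $k\ge1$, are mutually orthogonal
projections. Their sum acts as the identity on $S^\perp$.

Suppose that $H=\sum_kH_k$ is a rank one projector, with
$H_k\in D_k\ot R_k$. The operator $\Delta_0H$ is the tensor product of
$I/q$ with a density operator, so $\norm{\Delta_0H}^2\le1/q$. Also
\begin{align}
\label{eq:close}
\Delta_kH-\Delta_0H=H_k-\Delta_0H_k\in D_k\ot R_k .
\end{align}
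On the other hand $\Delta_kH=\sum_j\proj{f_{kj}}\ot\proj{y_{kj}}$ for some
unnormalized vectors $\ket{y_{kj}}$. Rank one projectors are at distance
at least $\delta$ from $R_k$, so $\Delta_kH$ is at distance at least
$\delta\norm{\Delta_kH}$ from $D_k\ot R_k$. Comparing
with~\eqref{eq:close} gives $\delta\norm{\Delta_kH}\le\norm{\Delta_0H}$.
Then
\begin{align*}
1=\norm{H}^2
&=\norm{\Delta_0H}^2+\sum_{k\ge1}
\big(\norm{\Delta_kH}^2-\norm{\Delta_0H}^2\big)\\
&\le\sum_{k\ge1}\norm{\Delta_kH}^2\le\frac{d^2}{q\delta^2}<1,
\end{align*}
which is impossible. A homomorphism $\{E_i\}$ from $S$ to some $K_p$ would
put all the operators $E_i^\dag\proj{l}E_i$ in $S^\perp$, and one of these
is nonzero. So $S\not\to K_p$ for every $p$.

By Proposition~\ref{thm:facts}, $S$ is the graph of a discrete source with
two inputs. Add a third input, mapped to a product vector whose factor on
Bob's side lies in a new orthogonal dimension. This leaves the
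characteristic graph unchanged. A classical block code for the new source
would give a code for one instance, since Alice and Bob can locally fill
the other places in the block with the third state. So no block code
exists.

(3) Take a channel with graph $T=Q_n\ot R$. The assisted claim is the
trivial homomorphism $Q_n\ot R\to T$. Write input vectors as
$\ket{x}=\sum_i\ket{i}\ket{x_i}$, with components $\ket{x_i}\in A$.

Suppose that~\eqref{eq:kl} holds. The first condition gives
$\ket{x_i}\bra{y_j}\in R$ for all $i,j$. Tracing out $\CC^n$ in the second
gives $\sum_i\proj{x_i}=\sum_j\proj{y_j}$, so each $\ket{x_i}$ is in the
span of the $\ket{y_j}$. Hence $\proj{x_i}\in R$ for all $i$, and $\rho$
has a pure loop. This contradiction shows that $\omega_q(T)=1$.

Finally, take vectors attaining $\omega(T)$. Choose a nonzero component of
each and normalize it. Any two of the resulting vectors satisfy
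$\ket{z}\bra{z'}\in R$, so
\begin{align*}
\norm{\ket{z}-\ket{z'}}=\norm{\proj{z}-\ket{z}\bra{z'}}\ge\delta .
\end{align*}
By comparing volumes in $\mathbb{R}^{2d}$, there are at most
$c=(1+2/\delta)^{2d}$ of them.
\end{proof}

Two things remain to be done. We need an active PPT state. We also need to
handle many channel uses, since part~3 concerns only one, and zero-error
capacities can be superactivated~\cite{duan,cch,cs}.

\section{A bound entangled state with no pure loop}
\label{sec:state}

We begin with the magic square~\cite{mermin,peres}, written in terms of
the Pauli matrices:
\begin{align*}
\begin{matrix}
\sigma_x\ot I & I\ot\sigma_x & \sigma_x\ot\sigma_x\\
I\ot\sigma_z & \sigma_z\ot I & \sigma_z\ot\sigma_z\\
\sigma_x\ot\sigma_z & \sigma_z\ot\sigma_x & \sigma_y\ot\sigma_y .
\end{matrix}
\end{align*}
Its three rows and three columns will be called \emph{contexts}, and
numbered $c=1,\dots,6$. The observables in a context commute. Their
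product is $-I$ for the last column and $I$ for the other contexts. Each
context has four rank one joint eigenprojectors, numbered $a=1,\dots,4$.

Suppose that one eigenprojector is chosen from each context. The three row
projectors assign signs to the nine observables with product $+1$. The
three column projectors assign signs with product $-1$. The two
assignments differ on some observable, so \emph{one of the chosen row
projectors is orthogonal to one of the chosen column projectors}.

Bob's system will consist of six registers of two qubits each,
$B=(\CC^4)^{\ot6}$. Let $V$ be the set of the $144$ triples $u=(j,c,a)$,
where $j$ is a register. Let $P_u\in\linop{B}$ act on register $j$ as
eigenprojector $a$ of context $c$, and as the identity on the other
registers. Make $V$ into a graph by putting
\begin{align*}
u\sim v\iff P_uP_v=0 .
\end{align*}
The four vertices with given $(j,c)$ form a clique, which we call a
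\emph{cell}. There are $36$ cells.

For each register $j$ choose an orthonormal basis
$\{\ket{e_{jc}}\}_{c=1}^6$ of $\mathbb{R}^6$, in such a way that any six
of these $36$ vectors are linearly independent. Almost every choice will
do. Indeed, the determinant of any specified six is a real analytic
function on the connected manifold $SO(6)^6$. It is not identically zero,
because those six can be made equal to the standard basis up to signs. For
$u=(j,c,a)$ write $\ket{e_u}=\ket{e_{jc}}$. Our state is
\begin{align}
\label{eq:state}
\rho_\star=\frac{1}{36\cdot4^6}\sum_{u,v\in V}
\braket{e_u}{e_v}\,\ket{u}\bra{v}\ot P_uP_v .
\end{align}

The weights $\braket{e_u}{e_v}$ serve two purposes. They delete every term
in which the projectors fail to commute, and this will make the state PPT.
They also form a matrix of rank only six, and this will confine Alice to a
subspace that has no room for a pure loop.

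To describe that subspace, write $x(u)=\braket{u}{x}$ for
$\ket{x}\in\CC^V$. Let $A$ consist of those $\ket{x}$ for which there is a
$\ket{\xi}\in\CC^6$ with
\begin{align}
\label{eq:code}
\sum_{a=1}^4x(j,c,a)=\braket{e_{jc}}{\xi}\quad\text{for all }j,c .
\end{align}
The $36$ cell sums are restricted to a space of dimension six, so
$\dim A=144-30=114$.

\begin{proposition}
\label{thm:ppt}
$\rho_\star$ is a PPT state on $A\ot B$.
\end{proposition}

\begin{proof}
The sum in~\eqref{eq:state} equals $LL^\dag$, where
$L=\sum_u\ket{u}\bra{e_u}\ot P_u$. Its trace is
$\sum_u\Tr P_u=36\cdot4^6$. So $\rho_\star$ is a state, and its support is
spanned by the vectors
\begin{align}
\label{eq:support}
L(\ket{\xi}\ot\ket{\beta})=\sum_u\braket{e_u}{\xi}\ket{u}\ot P_u\ket{\beta}.
\end{align}
Applying $\bra{\beta'}$ on $B$ gives a vector of $\CC^V$ with cell sums
$\braket{e_{jc}}{\xi}\braket{\beta'}{\beta}$, because the projectors of a
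cell add up to $I$. This vector is in $A$. Hence the support lies in
$A\ot B$.

If $u$ and $v$ belong to different registers or to the same cell, then
$P_u$ and $P_v$ commute. In the remaining case they belong to different
contexts of one register, and $\braket{e_u}{e_v}=0$. Since the inner
products are real, in every case
\begin{align*}
\braket{e_u}{e_v}P_uP_v=\braket{e_v}{e_u}P_vP_u .
\end{align*}
So transposing the factor $\CC^V$ leaves $\rho_\star$ unchanged.
Transposing $B$ instead gives $\rho_\star^{\mathsf T}\succeq0$.
\end{proof}

To see that $\rho_\star$ is active it would be enough to find an edge in
the support of each nonzero vector of $A$. For block coding we will need a
version of this that involves two vectors.

\begin{definition}
Let $\pi_0:A\to\CC^{36}$ list the cell sums. Number the cells
$1,\dots,36$ and let $\pi_t:A\to\CC^4$ be the restriction to cell $t$. The
\emph{type} of a nonzero $\ket{x}\in A$ is the least
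$t\in\{0,\dots,36\}$ with $\pi_t\ket{x}\ne0$.
\end{definition}

\begin{lemma}
\label{thm:type}
If $\ket{x},\ket{y}\in A$ are nonzero and have the same type, there are
$u\sim v$ with $x(u)\ne0$ and $y(v)\ne0$.
\end{lemma}

\begin{proof}
Suppose first that the type is $t\ge1$. Choose $v$ in cell $t$ with
$y(v)\ne0$. The entries of $\ket{x}$ on this cell add up to zero and do
not all vanish, so at least two are nonzero. One of them is at a vertex
$u\ne v$, and then $u\sim v$.

Now suppose that the type is $0$. The cell sums of $\ket{x}$ are given
by~\eqref{eq:code} with $\ket{\xi}\ne0$, so at most five of them vanish.
The same holds for $\ket{y}$. These ten or fewer zeros are spread over six
registers, so some register $j$ has at most one. On that register, one of
the two vectors has nonzero sums on all three rows while the other has
nonzero sums on all three columns. In each row cell choose a vertex where
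the former is nonzero, and in each column cell choose a vertex where the
latter is nonzero. By the magic square, one of the chosen row vertices is
adjacent to one of the chosen column vertices.
\end{proof}

\begin{theorem}
\label{thm:active}
The PPT state $\rho_\star$ is active. In particular, it reduces the cost
rate of some source over a perfect classical channel from infinity to a
finite value.
\end{theorem}

\begin{proof}
By~\eqref{eq:support}, each vector in the support has the form
$\sum_u\ket{u}\ket{\psi_u}$ with $\ket{\psi_u}$ in the range of $P_u$. The
$(u,v)$ entry of $\Tr_B\ket{\psi}\bra{\psi'}$ is
$\braket{\psi'_v}{\psi_u}$, which vanishes when $u\sim v$. A pure loop
$\proj{x}$ would therefore have $\ket{x}\in A$ and $x(u)x(v)=0$ for all
$u\sim v$. This contradicts Lemma~\ref{thm:type} with $\ket{y}=\ket{x}$.
The second statement follows from Theorem~\ref{thm:dichotomy}.
\end{proof}

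\section{Block coding and activation}
\label{sec:block}

We now build a channel to fit $\rho_\star$. It encrypts Alice's data and
hands Bob two keys, without saying which is the right one.

\begin{definition}
For $n\ge2$, the channel $\cN_n$ has input space $\CC^n\ot A$. We call
$\CC^n$ the \emph{data}. The channel acts as follows.
\begin{enumerate}
\item It measures $A\subseteq\CC^V$ in the standard basis of $\CC^V$,
obtaining a vertex $u$.
\item It chooses a neighbor $v$ of $u$, and two Weyl operators $W$ and
$W'$ on $\CC^n$, uniformly and independently.
\item It applies $W$ to the data. It outputs the data together with a
classical record of the unordered pair $p=\{(u,W),(v,W')\}$.
\end{enumerate}
\end{definition}

The Kraus operators are nonzero multiples of $\ket{p}\ot W\ot\bra{u}$, one
for each possible record $p$ and each $(u,W)\in p$. Let $\Pi$ be the
projector from $\CC^V$ onto $A$. Since the Weyl operators span
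$\linop{\CC^n}$, the distinguishability graph $T_n$ is given by
\begin{align}
T_n^\perp={}&I\ot\linspan\{\Pi\proj{u}\Pi:u\in V\}\notag\\
&+\linop{\CC^n}\ot\linspan\{\Pi\ket{u}\bra{v}\Pi:u\sim v\}.
\label{eq:graph}
\end{align}

In a block code Alice may entangle the inputs to different channel uses,
so we extend Lemma~\ref{thm:type} to $A^{\ot m}$. For $\bu,\bv\in V^m$
write $\bu\sim\bv$ if $u_l\sim v_l$ for \emph{every} $l$. For
$\bt\in\{0,\dots,36\}^m$ put $\pi_\bt=\pi_{t_1}\ot\dots\ot\pi_{t_m}$.
These maps have no common kernel. The \emph{type} of a nonzero
$\ket{x}\in A^{\ot m}$ is the lexicographically least $\bt$ with
$\pi_\bt\ket{x}\ne0$.

\begin{lemma}
\label{thm:tensor}
If $\ket{x},\ket{y}\in A^{\ot m}$ are nonzero and have the same type,
there are $\bu\sim\bv$ with $x(\bu)\ne0$ and $y(\bv)\ne0$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=1$ being Lemma~\ref{thm:type}. Write
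the common type as $(\bs,t)$, where $t$ is its last entry. Expand
\begin{align*}
(\pi_\bs\ot I)\ket{x}=\sum_k\ket{k}\ot\ket{x_k},\qquad\ket{x_k}\in A .
\end{align*}
For $t'<t$ the map $\pi_\bs\ot\pi_{t'}$ annihilates $\ket{x}$, so
$\pi_{t'}$ annihilates every $\ket{x_k}$. The map $\pi_t$ does not
annihilate all of them. Hence some $\ket{x_k}$ has type $t$. In the same
way some component $\ket{y_l}$ of $(\pi_\bs\ot I)\ket{y}$ has type $t$.
Lemma~\ref{thm:type} gives $u\sim v$ with $x_k(u)\ne0$ and $y_l(v)\ne0$.

Consider the vectors
\begin{align*}
\ket{x'}=(I\ot\bra{u})\ket{x},\qquad\ket{y'}=(I\ot\bra{v})\ket{y}
\end{align*}
of $A^{\ot(m-1)}$. Entry $k$ of $\pi_\bs\ket{x'}$ is $x_k(u)\ne0$. If
$\bs'$ precedes $\bs$, then $(\pi_{\bs'}\ot\pi_{t'})\ket{x}=0$ for every
$t'$. This forces $(\pi_{\bs'}\ot I)\ket{x}=0$, and so
$\pi_{\bs'}\ket{x'}=0$. Thus $\ket{x'}$ has type $\bs$, and likewise so
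does $\ket{y'}$. Apply the induction hypothesis to these two vectors, and
append $u$ and $v$ to the resulting strings.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $n\ge2$.
\begin{enumerate}
\item With one copy of the PPT state $\rho_\star$, one use of $\cN_n$
transmits an $n$-dimensional quantum system with zero error.
\item For all $m\ge1$ we have $\omega_q(T_n^{*m})=1$ and
$\omega(T_n^{*m})\le37^m$. Hence
\begin{align*}
C_{0,q}(\cN_n)=0,\qquad C_0(\cN_n)\le\log37 .
\end{align*}
The same bounds hold if Alice and Bob share any separable state, or any
other inert state.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Alice feeds the system to be sent, and her share of $\rho_\star$, into
the channel. When the channel's measurement gives $u$, Bob's share is left
in a state proportional to $\bra{u}\rho_\star\ket{u}$, and so proportional
to $P_u$. Bob reads the record $\{(u,W),(v,W')\}$. Since $P_uP_v=0$, he can
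measure his share with the projectors $\{P_u,P_v,I-P_u-P_v\}$, a
measurement that depends only on the unordered pair. The outcome is $P_u$
with certainty. He then applies $W^\dag$ to the data.

(2) Write an input for $m$ uses as
$\ket{x}=\sum_\bi\ket{\bi}\ket{x_\bi}$, with components
$\ket{x_\bi}\in A^{\ot m}$. By~\eqref{eq:graph}, the space
$(T_n^\perp)^{\ot m}$ contains the compression to the input space of
$\ket{\bi}\bra{\bi'}\ot\ket{\bu}\bra{\bv}$ whenever $\bu\sim\bv$.
Therefore
\begin{align}
\label{eq:zero}
\ket{x}\bra{y}\in T_n^{*m}\implies x_\bi(\bu)\,y_{\bi'}(\bv)=0
\end{align}
for all $\bi,\bi'$ and all $\bu\sim\bv$.

Take vectors attaining $\omega(T_n^{*m})$ and choose a nonzero component
of each. By~\eqref{eq:zero} and Lemma~\ref{thm:tensor}, these components
have distinct types. There are at most $37^m$ types, which proves the
classical bound.

Now suppose that $\ket{x},\ket{y}$ satisfy~\eqref{eq:kl} for $T_n^{*m}$.
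Choose a nonzero component $\ket{x_\bi}$. Applying Lemma~\ref{thm:tensor}
to two copies of it gives $\bu\sim\bv$ with $x_\bi(\bu)\ne0$ and
$x_\bi(\bv)\ne0$. By~\eqref{eq:graph}, $(T_n^\perp)^{\ot m}$ also contains
the compression of $I\ot\proj{\bv}$. The second condition
in~\eqref{eq:kl} then gives
\begin{align*}
\sum_{\bi'}\lvert y_{\bi'}(\bv)\rvert^2
=\sum_{\bi'}\lvert x_{\bi'}(\bv)\rvert^2>0 .
\end{align*}
So $y_{\bi'}(\bv)\ne0$ for some $\bi'$, contradicting~\eqref{eq:zero}.
Hence $\omega_q(T_n^{*m})=1$. The statement about inert states follows
from Theorem~\ref{thm:dichotomy}.
\end{proof}

The gain in classical capacity does not require the channel to preserve
any coherence.

\begin{corollary}
\label{thm:measure}
For each $n\ge2$ there is a channel $\cM_n$, with quantum input and
classical output, such that $C_0(\cM_n)\le\log37$. With one copy of
$\rho_\star$, one use of $\cM_n$ sends one of $n$ messages with zero
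error.
\end{corollary}

\begin{proof}
Let $\cM_n$ be $\cN_n$ followed by a measurement of the data in the
standard basis. This cannot increase $C_0$. Given $\rho_\star$, Alice
encodes her message as a standard basis vector, and Bob finds $W$ as
before. Since $W$ permutes the basis up to phases, he recovers the message
from the measured value.
\end{proof}

The shared state can also be replaced by a second channel. Call a channel
PPT if its Choi matrix is PPT. Such a channel has zero quantum capacity
even when a vanishing error is allowed~\cite{hhh00}.

\begin{corollary}
There is a fixed PPT channel $\cP$ such that, for all $n\ge2$,
\begin{align*}
C_{0,q}(\cN_n)=C_{0,q}(\cP)=0,\qquad
C_{0,q}(\cN_n\ot\cP)\ge\log n .
\end{align*}
Moreover $C_0(\cM_n\ot\cP)\ge\log n$, while
$C_0(\cM_n)+C_0(\cP)\le\log(37\cdot114)$.
\end{corollary}

\begin{proof}
Let $\ket{\psi}\in A\ot A''$ be a purification of $\Tr_B\rho_\star$ with
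$\dim A''$ minimal, so that $\dim A''\le114$. There is a channel $\cP$
from $A''$ to $B$ that maps $\ket{\psi}$ to $\rho_\star$. Its Choi matrix
is obtained from $\rho_\star$ by conjugating with an operator on Alice's
side, so $\cP$ is PPT. Alice prepares $\ket{\psi}$ and sends $A''$ through
$\cP$. She uses $A$ as in Theorem~\ref{thm:main} or
Corollary~\ref{thm:measure}. Finally, $C_0(\cP)\le\log\dim A''$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A bipartite state is useful for zero-error source-channel coding exactly
when its loop graph contains no pure state. This property does not require
distillability. We found a PPT state that has it, and that state activates
the asymptotic zero-error quantum capacity by an arbitrarily large amount.
The construction starts from Kochen--Specker projectors and cancels their
non-commuting products with a Gram matrix of low rank. We end with some
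questions that it leaves open.

\begin{itemize}
\item Can a PPT state activate the zero-error \emph{classical} capacity
from zero? Our channels do not show this. Two inputs with zero cell sums,
supported on different registers, always produce different records, so
$C_0(\cN_n)>0$. A necessary condition is that the loop graph contain no
rank one operator at all, Hermitian or not. Indeed, if
$0\ne\ket{x}\bra{y}\in R$ and $K_2\ot R\to T$, then one of the operators
$E_i(\ket{0}\bra{1}\ot\ket{x}\bra{y})E_j^\dag\in T$ has rank one, and
$\omega(T)\ge2$.

\item Does every active state activate some asymptotic zero-error quantum
capacity? Theorem~\ref{thm:dichotomy} shows this only for one channel use,
and Lemma~\ref{thm:tensor} relies on the structure of $\rho_\star$.

\item Can a PPT state increase the asymptotic zero-error capacity of a
channel whose input and output are both classical?

\item What are the smallest local dimensions of an active PPT state? We
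have made no attempt to minimize ours.
\end{itemize}

\end{document}
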